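\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fc}{\mathfrak{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Nudging with Sparse Observations Can Destroy Predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 35Q30; Secondary 93B05, 37L30, 65M12}
\keywords{Nudging, CDA, predictability horizon, Lyapunov exponent}

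\begin{abstract}
A single semi-implicit nudging step is known to reduce the error, however
sparse the data. We prove that such reductions need not accumulate. Consider
the 2D or 3D Navier--Stokes equations in a periodic box, or in a smooth bounded
no-slip domain with no continuous rotational symmetry. Fix the viscosity and
any $L^2$-bounded observation operator that does not act on divergence free
fields as a multiple of the identity. Then every continuous function of the
nudging parameter on a compact interval is uniformly approximated by the top
Lyapunov exponent of the assimilation error along a smooth, periodically forced
flow. In 2D, given $0<\chi_0<\chi_1$, there is such a flow that the model
recovers from every initial state with no data, while nudging with exact data
and any parameter in $[\chi_0,\chi_1]$ has a finite predictability horizon and
fails to converge from generic initial states. The force depends on the
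observation operator and the parameter range, and its size is not estimated.
\end{abstract}
\maketitle

\section{Introduction}

Nudging, or continuous data assimilation (CDA), goes back to Luenberger's
observer \cite{Lu}. Its modern theory for fluids begins with Azouani, Olson and
Titi \cite{AOT}. The true velocity solves the Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p=f(x,t),\qquad\nabla\cdot u=0,
\end{equation}
and is seen only through observations $I_Hu$ with spacing $H$. Starting from an
incorrect initial state, one picks $\chi>0$ and computes
\begin{equation}\label{CDA}
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q-\chi I_H(u-v)=f(x,t),\qquad
\nabla\cdot v=0.
\end{equation}
In 2D, when $H$ is small and $\chi$ is suitably large compared with the size of
$f$, the error decays exponentially \cite{AOT}, so that the predictability
horizon $T_P$ is infinite. These conditions are often out of reach in practice
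\cite{CFLS}. Jiang, Layton, Nechingal Raghunathan and Yang \cite{JLRY} therefore
asked what nudging achieves when the data are sparse and $\chi$ is moderate.

The available answers concern one time step. For a modular algorithm
\cite{CFL}, and for the semi-implicit discretization of \eqref{CDA} with any
nonnegative $I_H$ \cite{JLRY}, a nudged step has a smaller error than a
non-nudged step from the same state, unless the two coincide. An estimate of
$T_P$ based on that step therefore increases. In \cite{JLRY} the continuum case
is left open, and the revised version expects the one-step gains to accumulate.
This leads to the question studied here:

\begin{center}
\emph{Given an observational network, what can nudging do to the long-time
growth rate of errors?}
\end{center}

We prove that it can do essentially anything. On a compact range of $\chi$, the
growth rate can be as close as we like to any prescribed continuous function of
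$\chi$. This holds for every $L^2$-bounded observation operator other than a
multiple of the identity, including Fourier projections, local averages and
$L^2$ projections onto finite element spaces. In 2D, exact data and an exact
model can turn a globally attracting flow into one with finite $T_P$, and
refining the network can turn convergence into failure. The flows we construct
have time-periodic forces that depend on the network and the range of $\chi$.
Rotationally symmetric domains are excluded, and in 3D our statements concern
the linearized error.

That selective damping can destabilize a stable system is an old observation,
e.g. \cite{Tu}. Lyapunov exponents of assimilation cycles are studied in
\cite{CGTU}. Failures of nudging for non-dissipative equations, and of
back-and-forth nudging, are exhibited in \cite{TV,FTV}. We know of no earlier
result showing that every partial network destabilizes some stable flow.

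The proof treats the true flow $u$ as a control acting on the error equation.
Fast, large flows and Lie brackets are classical tools for controlling the
\emph{state} of the NSE \cite{Co,AS,Ne}. Here the whole linearized
\emph{solution operator} must be controlled. The closest result we know is that
of Bedrossian and Punshon-Smith \cite{BP}, who proved with computer assistance
that the linearized Euler operators generate $\mathfrak{sl}_n$ for large
Galerkin truncations on 2D tori. We use a different argument, based on the
nonlocality of the pressure. To control the dependence on $\chi$ we adapt the
polynomial approximation idea of ensemble control \cite{KL,ABS}.

The results are stated in Section \ref{sec2}. Section \ref{sec3} treats the
inviscid problem, and Sections \ref{sec4} and \ref{sec5} prove the two theorems.
Section \ref{sec6} covers infrequent data and the scheme of \cite{JLRY}. Section
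\ref{sec7} lists open problems.

\section{Formulating the Results}\label{sec2}

Fix $\nu>0$ and $d\in\{2,3\}$. Throughout, $\Omega$ is either a periodic box,
with velocities of zero mean, or a smooth, bounded, connected domain in $\R^d$
with no-slip conditions. In the second case \emph{we assume that no nonzero
rigid motion is tangent to $\partial\Omega$}. This excludes disks, concentric
annuli and bodies of revolution. It allows, for example, the offset cylinders of
\cite{JLRY}.

Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$.
Let $\cV$ be the smooth, compactly supported, divergence free fields (of zero
mean in the periodic case), and let $\HH$ and $V$ be its closures in $L^2$ and
$H^1$. Let $P$ be the orthogonal projection onto $\HH$, and $A$ the Stokes
operator, with orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. The projection
onto the first $N$ of these is $\Pi_N$. For $a,b\in\HH$ put
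$(a\otimes b)e=(e,b)a$. The assumption on $\Omega$ is used only through
\begin{equation}\label{rigid}
z\in\HH,\quad\nabla^sz=0\qquad\Longrightarrow\qquad z=0,
\end{equation}
where $\nabla^s$ is the symmetric gradient.

A \emph{gain} is a bounded operator $K$ on $\HH$. For \eqref{CDA} it is
$K=\chi PI_H$, and $K=0$ means that no data are used. We call $K$ \emph{scalar}
if it is a multiple of the identity, and write $K\geq0$ if $(Ke,e)\geq0$ for all
$e$. Finitely many observations give a gain of finite rank. Two distinct gains
of finite rank never differ by a scalar.

A \emph{flow of duration $T$} is a finite sum $u=\sum_j\rho_j(t)u_j(x)$ with
$u_j\in\cV$ and $\rho_j\in C_c^\infty(0,T)$. Its $T$-periodic extension is a
\emph{periodic flow}. It solves \eqref{NSE} with $p=0$ and the smooth,
time-periodic force $f=u_t+u\cdot\nabla u-\nu\Delta u$. The error $e=v-u$
satisfies
\begin{equation}\label{err}
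e_t+(\nu A+K)e+P(e\cdot\nabla e)=L_ue,\qquad
L_ue:=-P(u\cdot\nabla e+e\cdot\nabla u).
\end{equation}
Let $U^K(t)$ be the solution operator on $\HH$ of the linearization
\begin{equation}\label{lin}
e_t+(\nu A+K)e=L_ue.
\end{equation}
It is compact for $t>0$ and norm continuous in $K$. With $\spr$ denoting the
spectral radius, the top Lyapunov exponent of the error is
\[
\lambda(K):=\lim_{t\to\infty}\frac1t\log\|U^K(t)\|=\frac1T\log\spr U^K(T).
\]
In 2D, \eqref{err} is globally well posed in $\HH$. For an initial uncertainty
$\delta$ and a tolerance $\theta>\delta$, the predictability horizon is
\[
T_P(\delta,\theta):=\sup\{t:\ \text{all solutions of \eqref{err} with }
\|e(0)\|\leq\delta\text{ satisfy }\|e\|\leq\theta\text{ on }[0,t]\}.
\]

\begin{theorem}\label{main}
Let $\cK$ be a norm compact set of gains in which no two distinct elements
differ by a scalar. Let $\Lambda:\cK\to\R$ be continuous and $\varepsilon>0$.
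There is a periodic flow with the following properties.
\begin{enumerate}
\item[(a)] $|\lambda(K)-\Lambda(K)|<\varepsilon$ for all $K\in\cK$.
\item[(b)] Let $d=2$, $K\geq0$ and $\Lambda(K)\leq-\varepsilon$. Then every
solution of \eqref{err} with $e(0)\in\HH$ satisfies
\[
\limsup_{t\to\infty}t^{-1}\log\|e(t)\|\leq\lambda(K)<0.
\]
For each $\theta>0$, $T_P(\delta,\theta)=\infty$ when $\delta$ is small enough.
\item[(c)] Let $d=2$ and $\Lambda(K)\geq\varepsilon$. Then there are
$\theta_0,C>0$ with
\[
\Bigl|T_P(\delta,\theta)-\frac{\log(\theta/\delta)}{\lambda(K)}\Bigr|\leq C
\qquad\text{for }0<\delta<\theta\leq\theta_0.
\]
Moreover, $\limsup_{t\to\infty}\|e(t)\|\geq\theta_0$ for all $e(0)$ in a
residual subset of $V$.
\end{enumerate}
\end{theorem}

The hypothesis on scalars cannot be dropped, since $\lambda(K+cI)=\lambda(K)-c$.
This identity and the choice $\cK=\{\chi PI_H:0\leq\chi\leq\chi_1\}$ give the
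following.

\begin{corollary}\label{cor}
Suppose $PI_H$ is bounded on $\HH$ and not scalar. Let $0<\chi_0<\chi_1$ and
$\Lambda_0>0$. There is a periodic flow with
\[
\lambda(0)<-\Lambda_0,\qquad\lambda(\chi PI_H)>\Lambda_0\quad\text{for all }
\chi\in[\chi_0,\chi_1].
\]
In 2D this flow attracts every solution of \eqref{NSE}, while for each such
$\chi$ the solution of \eqref{CDA} fails to converge to it for a residual set of
initial states in $V$.

In either dimension, a gain satisfies $\lambda(K)\leq\lambda(0)$ for all
periodic flows if and only if $K=cI$ with $c\geq0$.
\end{corollary}

Other choices of $\cK$ compare networks. Let $K_1\geq0$ and $K_2\neq K_1$ be
finite rank gains for a coarse network and a refinement of it. In 2D, there is a
flow that $K_1$ recovers from every initial state and $K_2$ generically does
not.

Theorem \ref{main} follows from a statement about the entire solution operator.

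\begin{theorem}\label{prop}
Let $\cK$ be as in Theorem \ref{main}, and let $M(K)$, $K\in\cK$, be any norm
continuous family of compact operators on $\HH$. For all $T,\eta>0$ there is a
flow of duration $T$ with
\[
\sup_{K\in\cK}\|U^K(T)-M(K)\|<\eta.
\]
\end{theorem}

\section{The linearized Euler equations}\label{sec3}

During a short, strong burst of flow, viscosity and nudging are negligible and
the error follows $e_t=L_ue$. This section shows that products of such bursts
approximate every bounded operator.

Repeated indices are summed. Let $\Phi$ be the fundamental solution of the
Laplacian. By interior regularity of the Neumann (or periodic Green's) function,
for a vector field $\gamma\in C_c^\infty(\Omega)$ and $y\notin\supp\gamma$,
\begin{equation}\label{kernel}
(P\gamma)_m(y)=\int p^m(x,y)\cdot\gamma(x)\,dx,\qquad
p^m(x,y)=-(\nabla\partial_m\Phi)(x-y)+\text{smooth}.
\end{equation}
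The second formula holds near the diagonal. For $x\neq y$, $p^m$ is smooth and
$\partial_{y_m}p^m=0$. Put $\Gamma^m(x,y)=\nabla^s_xp^m(x,y)$.

Let $\cD=\HH\cap C^\infty(\Omega)$. A \emph{coefficient} is a $d$-tuple
$\alpha=(\alpha^m)$ of symmetric matrices with entries in $C_c^\infty(\Omega)$.
Write $\alpha e=\alpha^me_m$ and
\[
Y_\alpha e=-P\nabla\cdot(\alpha e),\qquad
Y_\alpha^*z=P\bigl((\alpha^m:\nabla z)_{m=1}^d\bigr).
\]
Both operators map $\cD$ to $\cD$, where they are adjoint to each other. For
$u\in\cV$, $L_u$ is $Y_\alpha$ with $\alpha e=ue^T+eu^T$. By \eqref{kernel},
\begin{equation}\label{far}
(Y_\alpha e)_m(y)=\int\Gamma^m(x,y):\alpha(x)e(x)\,dx,\qquad y\notin\supp\alpha.
\end{equation}
Call an operator \emph{smoothing} if it is an integral operator with kernel in
$C_c^\infty(\Omega\times\Omega)$, followed by $P$. Such operators are compact.
If $X$ is smoothing, then $Y_\alpha X$ and $XY_\alpha$ extend from $\cD$ to
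smoothing operators. By \eqref{far}, so does $Y_\alpha Y_\beta$ when $\alpha$
and $\beta$ have disjoint supports.

\begin{lemma}\label{group}
For $u\in\cV$, $L_u$ generates a strongly continuous group $e^{tL_u}$ on $\HH$,
and $\cV$ is a core. The group preserves $\cD$. Its orbits in $\cD$ are
differentiable in $\HH$ and in $C^\infty(\Omega)$, and solve $w_t=L_uw$.
\end{lemma}

\begin{proof}
For $w\in\cD$ we have $u\cdot\nabla w-w\cdot\nabla u\in\cV$, so
\begin{equation}\label{split}
L_uw=-(u\cdot\nabla w-w\cdot\nabla u)-2P(w\cdot\nabla u)
=(u\cdot\nabla w-w\cdot\nabla u)-2P(u\cdot\nabla w).
\end{equation}
Use the first form. Its first term generates the push-forward by the volume
preserving flow map of $u$, which is the identity off $\supp u$. This is a
strongly continuous group on $\HH$ and on each $\HH\cap H^s(O)$, where $O$ is
smooth and open and $\supp u\subset O\Subset\Omega$. On all these spaces $\cD$
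lies in the domain of the generator. The group preserves $\cV$, which is
therefore a core in $\HH$. The second term is bounded on all these spaces by
interior elliptic regularity. The bounded perturbation theorem \cite{EN}
finishes the proof.
\end{proof}

Let $\cG$ be the set of bounded operators on $\HH$ that can be approximated,
uniformly on each compact subset of $\HH$, by finite products
$e^{L_{u_J}}\cdots e^{L_{u_1}}$ with $u_j\in\cV$.

\begin{proposition}\label{euler}
Every bounded operator on $\HH$ belongs to $\cG$.
\end{proposition}

The set $\cG$ is closed under bounded strong limits. It is also closed under
products: approximate the right factor first, and then the left factor on the
resulting compact image. Define
\[
\fc=\{X\text{ compact}:\ e^{tX}\in\cG\text{ for all }t\in\R\}.
\]
By the Lie product and commutator formulas, $\fc$ is a norm closed Lie algebra.
It is invariant under conjugation by $e^{tL_u}$. Let $\fc^\perp$ be the trace
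class operators $Z$ with $\tr(ZX)=0$ for all $X\in\fc$. By the Hahn--Banach
theorem, a compact $X$ lies in $\fc$ if $\tr(ZX)=0$ for all $Z\in\fc^\perp$. In
particular,
\begin{equation}\label{weak}
\text{a compact weak operator limit of a bounded sequence in $\fc$ lies in $\fc$.}
\end{equation}

\begin{lemma}\label{bracket}
Let $u,u_1,u_2\in\cV$. If $X\in\fc$ is smoothing, then $[L_u,X]\in\fc$. If $u_1$
and $u_2$ have disjoint supports, then $[L_{u_1},L_{u_2}]\in\fc$.
\end{lemma}

\begin{proof}
Conjugates of a compact operator by a strongly continuous group on $\HH$ depend
norm continuously on time. Hence
\[
\frac1t\bigl(e^{tL_u}Xe^{-tL_u}-X\bigr)
=\frac1t\int_0^te^{sL_u}[L_u,X]e^{-sL_u}\,ds\longrightarrow[L_u,X]
\]
in norm as $t\to0$, which proves the first claim.

Write $L_j=L_{u_j}$. The operator $[L_1,L_2]$ is smoothing, and on the invariant
core $\cD$,
\[
e^{tL_1}L_2e^{-tL_1}=L_2+N_t,\qquad N_t=\int_0^te^{sL_1}[L_1,L_2]e^{-sL_1}\,ds.
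\]
Thus $e^{h(L_2+N_t)}=e^{tL_1}e^{hL_2}e^{-tL_1}\in\cG$. Since $N_t$ is compact,
\[
e^{h(L_2+N_t)}e^{-hL_2}=I+\int_0^he^{s(L_2+N_t)}N_te^{-sL_2}\,ds=I+hN_t+o(h)
\]
in norm. Taking $n$th powers with $h=r/n$ gives $e^{rN_t}\in\cG$ for all real
$r$. So $N_t\in\fc$, and $N_t/t\to[L_1,L_2]$ in norm.
\end{proof}

Next we use oscillating flows to replace the special coefficients $ue^T+eu^T$ by
arbitrary ones.

\begin{lemma}\label{osc}
Let $B_1,B_2\Subset\Omega$ be balls with disjoint closures. If the coefficients
$\alpha$ and $\beta$ are supported in $B_1$ and $B_2$, then
$[Y_\alpha,Y_\beta]\in\fc$.
\end{lemma}

\begin{proof}
Put $W=Y_\beta$. We prove the following claim.
\begin{quote}
If $[L_u,W]\in\fc$ for all $u\in\cV$ supported in $B_1$, then
$[Y_\alpha,W]\in\fc$ for all $\alpha$ supported in $B_1$.
\end{quote}
By Lemma \ref{bracket}, the claim applies to $W=L_{u_2}$ with $u_2$ supported in
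$B_2$. A second application, with the balls exchanged, then gives the lemma.

\emph{Reduction.} The maps $e\mapsto(\xi\cdot e)aa^T$ with $a\perp\xi$ in
$\R^d$, together with the maps $e\mapsto(\xi\cdot e)I$, span all linear maps
from $\R^d$ to symmetric matrices. To see this, let $(T^m)$ be orthogonal to all
of them. The vector of quadratic polynomials $(a^TT^ma)_m$ is parallel to $a$
for every $a$, so it equals $(c\cdot a)a$ for some $c\in\R^d$. Then
$c_m=\tr T^m=0$, and all $T^m$ vanish. Coefficients that are multiples of $I$
give $Y_\alpha=0$. We may therefore assume
\[
\alpha e=\varphi(x)(\xi\cdot e)aa^T,\qquad a\perp\xi,\quad|\xi|=1,\quad
\varphi\in C_c^\infty(B_1).
\]

\emph{Two oscillating fields.} Choose $\psi\in C_c^\infty(B_1)$ equal to $1$ on
$\supp\varphi$, and put $\vartheta=k\,\xi\cdot x$ with $k$ large. For
$h\in C_c^\infty(B_1)$ the field $(\xi\cdot\nabla h)a-(a\cdot\nabla h)\xi$ is in
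$\cV$. The choices $h=k^{-1}\varphi\sin\vartheta$ and
$h=-k^{-1}\psi\cos\vartheta$ give
\[
u=\varphi\cos\vartheta\,a+O(k^{-1}),\qquad
\tilde u=\psi\sin\vartheta\,a+O(k^{-1}),
\]
where each derivative of a remainder costs at most a factor $k$. Let $w\in\cD$
with $\|w\|_{C^2(B_1)}\leq1$. The second form in \eqref{split} gives
\begin{equation}\label{exp}
L_uw=k\varphi(\xi\cdot w)\sin\vartheta\,a+r,\qquad
L_{\tilde u}w=-k\psi(\xi\cdot w)\cos\vartheta\,a+\tilde r,
\end{equation}
with $r,\tilde r$ of size $O(1)$ in $L^2(\Omega)$ and $O(k)$ in $H^1(B_1)$.

Let $F=\varphi(\xi\cdot w)\sin\vartheta\,a$. Because $a\cdot\nabla\vartheta=0$,
both $\tilde u\cdot\nabla F$ and $F\cdot\nabla\tilde u$ are $O(1)$. Also,
$L_u^*w=2P((\nabla^sw)u)$ is $O(k)$ in $H^1(B_1)$. Consequently
\begin{equation}\label{bounds}
\|L_uw\|+\|L_{\tilde u}w\|+\|L_{\tilde u}L_uw\|+\|L_{\tilde u}^*L_u^*w\|\leq Ck.
\end{equation}
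For $g,z\in\cD$ we have $(L_{\tilde u}g,z)=2\int\tilde u^T(\nabla^sz)g$, and
similarly for $u$. Insert \eqref{exp} and use
$\sin^2\vartheta,\cos^2\vartheta\rightharpoonup\frac12$. For all $w,z\in\cD$,
\begin{equation}\label{limits}
k^{-1}(L_{\tilde u}L_uw,z)\to(Y_\alpha w,z),\qquad
k^{-1}(L_uL_{\tilde u}w,z)\to-(Y_\alpha w,z).
\end{equation}

\emph{Passage to the limit.} By hypothesis and Lemma \ref{bracket}, $\fc$
contains
\[
X_k=k^{-1}[L_{\tilde u},[L_u,W]]
=k^{-1}\bigl(L_{\tilde u}L_uW+WL_uL_{\tilde u}-L_{\tilde u}WL_u-L_uWL_{\tilde u}\bigr).
\]
The balls are separated and $u,\tilde u$ are bounded uniformly in $k$. So
\eqref{kernel} and \eqref{far} show that $W$, $W^*$, $WL_u$ and $WL_{\tilde u}$
are bounded from $\HH$ to $C^2(B_1)$, uniformly in $k$. Now \eqref{bounds}
bounds the first, third and fourth terms of $X_k$, and the adjoint of the
second. Hence $\sup_k\|X_k\|<\infty$.

For $e,z\in\cD$, the last two terms contribute $O(k^{-1})$ to $(X_ke,z)$, since
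the outer derivative can be moved onto $z$. By \eqref{limits}, the first two
converge to $(Y_\alpha We,z)-(Y_\alpha e,W^*z)$. Thus $X_k$ converges weakly to
the compact operator $[Y_\alpha,W]$, and \eqref{weak} applies.
\end{proof}

For a ball $B\Subset\Omega$ define
\[
F_B=\{P\nabla\cdot\sigma:\ \sigma=\sigma^T\in C_c^\infty(B)^{d\times d}\},\qquad
G_B=\{P\gamma:\ \gamma\in C_c^\infty(B)^d\}.
\]
Then $F_B\subset G_B$. Also $F_B\neq\{0\}$, since it contains $\Delta w$ for each
$w\in\cV$ supported in $B$. Write $B\to B'$ if $a\otimes b\in\fc$ for all
$a\in F_B$ and $b\in G_{B'}$.

\begin{lemma}\label{local}
Every point of $\Omega$ is the center of a ball $B$ with $B\to B$.
\end{lemma}

\begin{proof}
For $r\neq0$, $\hat r=r/|r|$ and $\xi\in\R^d$, differentiation gives
\[
\xi_m\hat r_j\,\partial_i\partial_j\partial_m\Phi(r)
=c_d|r|^{-d-1}\bigl(\xi_i-d(\xi\cdot\hat r)\hat r_i\bigr),\qquad c_d\neq0.
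\]
The vector in parentheses has length at least $|\xi|$. By \eqref{kernel}, we can
therefore choose $B$ so small that
\begin{equation}\label{inj}
\xi\mapsto\xi_m\Gamma^m(x,y)\quad\text{is injective on}\quad
O:=\{(x,y)\in B\times B:x\neq y\}.
\end{equation}

Let $Z\in\fc^\perp$. The operator $ZP$ is Hilbert--Schmidt, so
$(ZP\gamma)_n(y)=\int z^n(x,y)\cdot\gamma(x)\,dx$ with
$z^n\in L^2(\Omega\times\Omega)$. Its range is divergence free, so
$\partial_{y_n}z^n=0$. Define the distribution $\zeta^n=\nabla_x^sz^n$. For
$\alpha,\beta$ as in Lemma \ref{osc}, formula \eqref{far} gives
\[
\tr(ZY_\alpha Y_\beta)=\iint\bigl(\zeta^n(x,y):\alpha^m(x)\bigr)
\bigl(\Gamma^m(y,x):\beta^n(y)\bigr)\,dx\,dy
\]
in the sense of distributions. By Lemma \ref{osc} this equals
$\tr(ZY_\beta Y_\alpha)$. As $\alpha$ and $\beta$ are arbitrary, for all values
of the indices,
\begin{equation}\label{key}
\zeta^n_{ij}(x,y)\,\Gamma^m_{kl}(y,x)=\Gamma^n_{ij}(x,y)\,\zeta^m_{kl}(y,x)
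\qquad\text{on }O.
\end{equation}

Define on $O$ the scalar distribution
$\kappa=(\zeta^m:\Gamma^m)/(\Gamma^n:\Gamma^n)$. Contracting \eqref{key} with
$\Gamma^m_{kl}(y,x)$ gives $\zeta^n(x,y)=\kappa(y,x)\Gamma^n(x,y)$. It follows
that $\kappa(x,y)=\kappa(y,x)$ and $\zeta^n=\kappa\Gamma^n$. Apply
$\partial_{y_n}$ to obtain $(\partial_{y_n}\kappa)\Gamma^n=0$. By \eqref{inj},
$\nabla_y\kappa=0$, and by symmetry $\nabla_x\kappa=0$. Since $d\geq2$, $O$ is
connected, and $\kappa$ is a constant.

By Fubini's theorem, for almost every $y\in B$ the field
$z^n(\cdot,y)-\kappa p^n(\cdot,y)$ has zero symmetric gradient on
$B\setminus\{y\}$. It is thus a rigid motion there. But $z^n(\cdot,y)\in L^2(B)$,
whereas $|p^n(x,y)|$ is comparable to $|x-y|^{-d}$ near $y$. Hence $\kappa=0$,
and $z^n(\cdot,y)$ is a rigid motion on $B$. For $a=P\nabla\cdot\sigma\in F_B$
and $b=P\gamma\in G_B$ we conclude that
\[
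\tr\bigl(Z(a\otimes b)\bigr)=(Za,b)
=\int\gamma_n(y)\int z^n(x,y)\cdot(\nabla\cdot\sigma)(x)\,dx\,dy=0.
\]
The ball $B$ does not depend on $Z$, so $a\otimes b\in\fc$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{euler}]
Call $B$ good if $B\to B$. A ball contained in a good ball is good. Suppose that
$B\to B''\to B'$ with $B''$ good, and take a unit vector $h\in F_{B''}$. For
$a\in F_B$ and $b\in G_{B'}$,
\[
a\otimes b=[a\otimes h,h\otimes b]+(a,b)\,h\otimes h\in\fc,
\]
so $B\to B'$. If two good balls $B,B'$ intersect, this applies with any ball
$B''\subset B\cap B'$. Since $\Omega$ is connected, $B\to B'$ for all good balls.

By a partition of unity, $(P\nabla\cdot\sigma)\otimes P\gamma\in\fc$ for all test
fields $\sigma=\sigma^T$ and $\gamma$ on $\Omega$. The fields $P\gamma$ are dense
in $\HH$. By \eqref{rigid}, so are the fields $P\nabla\cdot\sigma$. Therefore
$\fc$ contains every compact operator.

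Letting $t\to\infty$ and then $N'\to\infty$ in $e^{-t(\Pi_{N'}-\Pi_N)}$ shows that
$\Pi_N\in\cG$. An invertible $N\times N$ matrix, bordered by a diagonal entry
$\pm1$, has positive determinant and so is a product of real exponentials.
Multiplying by $\Pi_N$ and taking limits gives $\Pi_Ng\Pi_N\in\cG$ for every
bounded $g$. Now let $N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{prop}}\label{sec4}

We first restore viscosity, nudging and the nonlinearity.

\begin{lemma}\label{fast}
Let $g$ be a bounded operator on $\HH$, $\cC\subset\HH$ compact, and
$\eta,\tau_0>0$. There is a flow of duration $\tau\leq\tau_0$ such that
\[
\|e(\tau)-ge(0)\|<\eta\qquad\text{for all }K\in\cK,\ e(0)\in\cC,
\]
for the solutions of \eqref{lin} and, if $d=2$, also for those of \eqref{err}.
\end{lemma}

\begin{proof}
First let $g=e^L$ with $L=L_{u_1}$, $u_1\in\cV$. Choose
$0\leq\rho\in C_c^\infty(0,1)$ with integral one, and put
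$u=\tau^{-1}\rho(t/\tau)u_1$. In the time $s=t/\tau$, \eqref{err} reads
\[
e_s+\tau\bigl[(\nu A+K)e+P(e\cdot\nabla e)\bigr]=\rho(s)Le.
\]
For \eqref{lin}, omit the quadratic term. For $\tau\leq1$ the energy estimate
gives $\|e(s)\|\leq C\|e(0)\|$ on $[0,1]$.

Fix $w_0\in\HH$ and $\eta'>0$. There is a continuous, piecewise linear
$\bar z:[0,1]\to\cV$ with
\[
\|\bar z(r)-e^{rL}w_0\|+\|\bar z'(r)-L\bar z(r)\|\leq\eta'.
\]
Indeed, interpolate the orbit of an element of $\cV$ close to $w_0$, and then
move the nodal values into the core $\cV$. Put $z(s)=\bar z(\int_0^s\rho)$ and
test the equation for $e-z$ with $e-z$. We have
\begin{gather*}
|(L(e-z),e-z)|\leq\|\nabla u_1\|_\infty\|e-z\|^2,\qquad
-(\nabla e,\nabla(e-z))\leq\tfrac14\|\nabla z\|^2,\\
|(e\cdot\nabla e,e-z)|\leq\|\nabla z\|_\infty\|e\|^2.
\end{gather*}
For $\|e(0)-w_0\|\leq1$, Gronwall's inequality yields
\[
\|e|_{s=1}-e^Lw_0\|\leq C\bigl(\|e(0)-w_0\|+\eta'\bigr)+C'\sqrt\tau.
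\]
Here $C$ depends only on $u_1$ and $\rho$, and $C'$ is independent of $\tau$ and
of $K\in\cK$.

For a finite product of such operators, concatenate the flows and apply the
estimate to each factor in turn. Cover $\cC$ by finitely many small balls with
centers $w_0$, and choose $\eta'$ and then $\tau$ small. This proves the lemma for
finite products. Proposition \ref{euler} gives the general case.
\end{proof}

These bursts act almost identically for all gains. We now separate the gains by
inserting short periods of rest, during which the linearized error evolves by
$S^K(t)=e^{-t(\nu A+K)}$.

Let $\cA_\tau$ be the set of norm continuous families $F(K)$, $K\in\cK$, of
bounded operators with the following property. For every compact $\cC\subset\HH$
and $\eta>0$, some flow of duration $\tau'\leq\tau$ satisfies
\[
\|U^K(\tau')e-F(K)e\|<\eta\qquad\text{for all }K\in\cK,\ e\in\cC.
\]
Each $\cA_\tau$ is closed under uniform norm limits. The set
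$\{U^K(\tau')e:K\in\cK,\ e\in\cC\}$ is compact, so concatenation gives
$\cA_\sigma\cA_\tau\subset\cA_{\sigma+\tau}$. Hence $\cA=\bigcap_{\tau>0}\cA_\tau$
is a closed semigroup. By Lemma \ref{fast} it contains all constant families.

\begin{lemma}\label{ensemble}
$\cA$ contains every norm continuous family of compact operators.
\end{lemma}

\begin{proof}
Let $N\geq3$, and identify $N\times N$ matrices with operators $X=\Pi_NX\Pi_N$.
For $h\in C(\cK)$ and $i\neq j$, let $E_{ij}(h)$ be the identity matrix with
$h(K)$ added in position $(i,j)$. Put
\[
\mathcal B=\{h\in C(\cK):\ E_{12}(h)\in\cA\}.
\]
This set is closed and contains the constants. If $h\in\mathcal B$, conjugation
by signed permutation matrices shows that all $E_{ij}(\pm h)$ lie in $\cA$. The
identities
\[
E_{12}(h)E_{12}(h')=E_{12}(h+h'),\qquad
E_{13}(h)E_{32}(h')E_{13}(-h)E_{32}(-h')=E_{12}(hh')
\]
then show that $\mathcal B$ is an algebra.

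Let $a_1,\dots,a_N\in D(A)$ be orthonormal, and put
$J=\sum_{j\leq N}a_j\otimes\phi_j$. Uniformly in $K\in\cK$,
\[
J^*S^K(\delta)J=\Pi_N-\delta J^*(\nu A+K)J+o(\delta).
\]
Let $D_\delta=\operatorname{diag}(\delta^{-1/2},\delta^{1/2},1,\dots,1)$. The
family $D_\delta J^*S^K(\delta)JD_\delta^{-1}$ belongs to $\cA_{3\delta}$. The
conjugation fixes the diagonal, multiplies the $(1,2)$ entry by $\delta^{-1}$,
and multiplies every other entry by at most $\delta^{-1/2}$. As $\delta\to0$,
the family converges uniformly to $E_{12}\bigl(-((\nu A+K)a_2,a_1)\bigr)$.
Therefore
\[
K\mapsto(Ka_2,a_1)\quad\text{belongs to $\mathcal B$ for all orthonormal }
a_1,a_2\in D(A).
\]
Suppose all these functions agree at $K$ and $K'$. Then $(K-K')a$ is parallel to
$a$ for every $a\in D(A)$. So $K-K'$ is scalar, and $K=K'$ by hypothesis. The
Stone--Weierstrass theorem gives $\mathcal B=C(\cK)$.

Now let $m(K)$ be a continuous family of $N\times N$ matrices. Working in
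dimension $2N$, we find that
\[
\prod_{i,j\leq N}E_{i,N+j}(m_{ij})=\begin{pmatrix}I&m\\0&I\end{pmatrix}
\]
belongs to $\cA$. Multiplying on both sides by constant matrices gives $m\in\cA$.
Finally, a continuous family $F$ of compact operators on the compact set $\cK$ is
the uniform limit of $\Pi_NF\Pi_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prop}]
Write $S=S^K(T)$. It is injective because the semigroup is analytic. For $r>0$
put $F_r=M(S^*S+r)^{-1}S^*$. Then
\[
\|M-F_rS\|=\|Mr(S^*S+r)^{-1}\|.
\]
Since $M$ is compact and $S$ is injective, this decreases to zero as
$r\downarrow0$. The convergence is uniform in $K$ by Dini's theorem. Fix $F=F_r$
with $\|M-FS\|<\eta/3$ on $\cK$. Choose $\tau<T/2$ so that
\[
\|F(K)\|\,\|S^K(T-\tau')-S^K(T)\|<\eta/3\qquad\text{for }0\leq\tau'\leq\tau,\ K\in\cK.
\]
The set $\{S^K(t)e:\ K\in\cK,\ T/2\leq t\leq T,\ \|e\|\leq1\}$ has compact
closure. By Lemma \ref{ensemble}, some flow of duration $\tau'\leq\tau$
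approximates $F$ on it to within $\eta/3$. Precede this flow by rest for the time
$T-\tau'$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec5}

\subsection{The exponents}
Apply Theorem \ref{prop} with $T=1$ and
$M(K)=e^{\Lambda(K)}\phi_1\otimes\phi_1$. Call the resulting flow the
\emph{cycle}, and write $M_1(K)$ for its solution operator. If $\eta$ is small,
then $M_1(K)$ has a simple positive eigenvalue $\mu_K$ with spectral projection
$\pi_K$, both continuous in $K$, and
\begin{equation}\label{cycle}
|\log\mu_K-\Lambda(K)|<\frac\varepsilon4,\qquad
\|\pi_K-\phi_1\otimes\phi_1\|\leq\frac14,\qquad
\|M_1(K)(I-\pi_K)\|\leq\frac{\mu_K}2.
\end{equation}
The periodic extension of the cycle satisfies (a). This completes the proof for
$d=3$.

\subsection{Global convergence}
Let $d=2$. For a fixed flow of duration $T$, let $\Psi$ and $M$ be the time $T$
maps of \eqref{err} and \eqref{lin}. Uniformly in $K\in\cK$,
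\begin{gather}
\sup_{t\leq T}\|e(t)\|\leq C\|e(0)\|,\label{N1}\\
\|\Psi a-\Psi b-M(a-b)\|\leq C(\|a\|+\|b\|)\|a-b\|\qquad
\text{for }\|a\|,\|b\|\leq1.\label{N2}
\end{gather}
The first bound is the energy estimate. For the second, let $e,\tilde e$ be the
two solutions. The remainder solves \eqref{lin} with source
$-P\nabla\cdot(ee^T-\tilde e\tilde e^T)$. Ladyzhenskaya's inequality and the
energy estimates bound $e$, $\tilde e$ and $e-\tilde e$ in $L^4_{t,x}$ by
$C\|a\|$, $C\|b\|$ and $C\|a-b\|$, which gives \eqref{N2}. We also use the
standard facts that $\Psi$ is differentiable on $\HH$ and maps bounded subsets of
$\HH$ into bounded subsets of $V$, uniformly in $K$ \cite{Te}.

Let $\Psi_1$ be the map of the cycle, and let $\cK_-$ be the set of gains in (b).
By \eqref{cycle} and \eqref{N2}, there are $r_0,C_0>0$ such that
\begin{equation}\label{basin}
\|\Psi_1^je\|\leq C_0e^{-\varepsilon j/2}\|e\|\qquad
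\text{for }\|e\|\leq r_0,\ K\in\cK_-,\ j\geq0.
\end{equation}
The field $v=u+e$ solves $v_t+(\nu A+K)v+P(v\cdot\nabla v)=Pf+Ku$, and $u$
vanishes between cycles. Since $K\geq0$, the energy estimate for $v$ gives
$\omega,R>0$ with
\begin{equation}\label{absorb}
\|\Psi_1^je\|\leq e^{-\omega j}\|e\|+R\qquad
\text{for }e\in\HH,\ K\in\cK_-,\ j\geq0.
\end{equation}

It remains to move errors from the absorbing ball into the ball of radius $r_0$.
Let $\cC$ be the closure of $\{\Psi_1e:\ \|e\|\leq R+1,\ K\in\cK\}$, which is
compact. Choose $c>0$ with $c\|e\|\leq r_0/2$ on $\cC$. Apply Lemma \ref{fast} to
$g=c\,\phi_1\otimes\phi_1$ on the compact set $\cC\cup\{\pi_K\phi_1:K\in\cK\}$.
Call the resulting flow the \emph{reset}. Let $\tau$ be its duration,
$\Psi_2$ and $M_2$ its maps, and $C_2$ its constant in \eqref{N1}. We have
$\pi_Kg\pi_K=c(\pi_K\phi_1,\phi_1)\pi_K$ and $(\pi_K\phi_1,\phi_1)\geq3/4$. So, if
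the approximation is close enough,
\begin{equation}\label{reset}
\|\Psi_2e\|\leq r_0\ \text{ on }\cC,\qquad
\pi_KM_2\pi_K=c_K\pi_K\ \text{ with }c_K\geq c/2.
\end{equation}

One period of the final flow consists of the reset followed by $n$ cycles. Thus
$T=n+\tau$, $\Psi=\Psi_1^n\Psi_2$ and $M=M_1^nM_2$. All the constants above are
independent of $n$. By \eqref{cycle}, $\mu_K^{-n}M\to\pi_KM_2$ uniformly in $K$.
The limit has rank one and trace $c_K$. For large $n$, therefore, $M$ has a simple
positive eigenvalue
\begin{equation}\label{Theta}
\Theta_K=\mu_K^n\bigl(c_K+o(1)\bigr),
\end{equation}
and the rest of its spectrum has modulus at most $\Theta_K/2$. Hence
$\lambda(K)=T^{-1}\log\Theta_K$ tends to $\log\mu_K$ uniformly, and (a) holds for
the final flow. Take $n$ so large that also
\[
C_2e^{-\omega(n-1)}\leq\frac1{2R+2},\qquad C_2C_0e^{-\varepsilon n/2}\leq\frac12.
\]

Let $K\in\cK_-$. By \eqref{absorb}, $\|\Psi e\|\leq\frac12\|e\|+R$, so every orbit
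reaches a point with $\|e\|\leq2R+2$. At that point
$\|\Psi_1^{n-1}\Psi_2e\|\leq R+1$, and thus $\Psi e\in\cC$. By \eqref{reset}, the
next reset brings the error into the ball of radius $r_0$. On that ball
$\Psi_2\Psi_1^n$ at least halves the norm, by \eqref{basin}. Hence $e(t)\to0$.
Since $\lambda(K)<0$, the principle of linearized stability, which applies by
\eqref{N1} and \eqref{N2}, gives the rate in (b) and $T_P=\infty$ for small
$\delta$.

\subsection{Loss of predictability}
Let $\Lambda(K)\geq\varepsilon$, so that $\Theta=\Theta_K=e^{\lambda(K)T}>1$. This
eigenvalue is simple and dominant, so $\|M^j\|\leq C\Theta^j$. For $e_j=\Psi^je_0$,
\[
e_j-M^je_0=\sum_{i<j}M^{j-1-i}(\Psi e_i-Me_i).
\]
Induction on $j$, using \eqref{N2}, gives $\theta_1>0$ such that
\[
\|e_j-M^je_0\|\leq C(\delta\Theta^j)^2\leq\tfrac12\delta\Theta^j\qquad
\text{if }\|e_0\|\leq\delta\text{ and }\delta\Theta^j\leq\theta_1.
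\]
In this range, \eqref{N1} shows that all errors are at most $C\delta\Theta^j$ on
$[jT,(j+1)T]$. An eigenvector $e_0$ for $\Theta$ of norm $\delta$ gives
$\|e_j\|\geq\frac12\delta\Theta^j$. These two bounds prove the estimate of $T_P$
in (c), for any $\theta_0\leq\theta_1/(2\Theta)$.

For the last claim, let $\pi$ be the spectral projection for $\Theta$. Choose an
equivalent norm $|\cdot|$ with $|M(I-\pi)e|\leq\frac34\Theta|(I-\pi)e|$. Consider
the open cone $\mathcal O=\{e:|(I-\pi)e|<|\pi e|\}$. By \eqref{N2}, after
reducing $\theta_0$, the conditions $\|a\|,\|b\|\leq\theta_0$ and
$a-b\in\mathcal O$ imply
\[
\Psi a-\Psi b\in\mathcal O,\qquad
|\pi(\Psi a-\Psi b)|\geq\tfrac12(1+\Theta)|\pi(a-b)|.
\]
So two orbits whose difference enters $\mathcal O$ cannot both stay in the ball
of radius $\theta_0$ from then on.

The sets
\[
\Sigma_j=\{e_0\in V:\ \|\Psi^ie_0\|\leq\theta_0\text{ for all }i\geq j\}
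\]
are closed in $V$. We show that they have no interior points. For $e_0\in V$, the
field $v=u+e$ belongs to $L^2(0,jT;L^\infty)$. After time reversal, the adjoint of
$D\Psi^j(e_0)$ is the solution operator of
\[
z_t+\nu Az=2P((\nabla^sz)v)-K^*z.
\]
The right side has norm at most $k(t)\|\nabla z\|$ with $k\in L^2$. Under this
condition, a solution that vanishes at some time vanishes at all earlier times
(backward uniqueness, \cite[Ch.~III, \S6]{Te}). The adjoint is thus injective,
and $D\Psi^j(e_0)$ has dense range. Choose $w\in V$ with
$D\Psi^j(e_0)w\in\mathcal O$. Then $\Psi^j(e_0+sw)-\Psi^je_0\in\mathcal O$ for
small $s>0$, so $e_0$ and $e_0+sw$ are not both in $\Sigma_j$. Hence
$\bigcup_j\Sigma_j$ is meager. Outside it, $\limsup\|e(t)\|\geq\theta_0$. This
proves (c). \qed

\section{Infrequent data and the discrete-time case}\label{sec6}

Suppose data arrive only at the times $jT$. In between, the model runs without
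nudging, and at each such time an analysis step replaces the error $e$ by $Qe$.
A modular nudging step of length $\Delta t$, as in \cite{CFL} but posed in $\HH$,
has $Q=(I+\Delta t\,K)^{-1}$. A fixed-gain update such as 3DVAR has $Q=I-K$. The
exponent of the linearized error is
\[
\lambda_Q=T^{-1}\log\spr\bigl(QU^0(T)\bigr).
\]

\begin{corollary}
Let $Q$ be bounded on $\HH$ and not scalar, and let $T,\Lambda_0>0$. There is a
$T$-periodic flow with $\lambda(0)<-\Lambda_0$ and $\lambda_Q>\Lambda_0$.
\end{corollary}

\begin{proof}
Since $Q$ is not scalar, there are $a\perp b$ in $\HH$ with
$(Qa,b)=2e^{\Lambda_0T}$. The operator $M=a\otimes b$ satisfies $M^2=0$, while
$QM$ has the eigenvalue $(Qa,b)$. Apply Theorem \ref{prop} with $\cK=\{0\}$, and
use the continuity of the spectral radius at compact operators.
\end{proof}

Finally, consider the semi-implicit scheme of \cite{JLRY}, with continuous space.
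Dropping the quadratic and consistency terms from its error equation leaves
\begin{equation}\label{disc}
\frac{e^{n+1}-e^n}{\Delta t}+(\nu A+K)e^{n+1}=L_{u(t_n)}e^n,\qquad t_n=n\Delta t.
\end{equation}

\begin{proposition}
Fix a gain $K$ and a $T$-periodic flow, and let $\Delta t=T/N$. As $N\to\infty$,
the top Lyapunov exponent of \eqref{disc} converges to $\lambda(K)$.
\end{proposition}

\begin{proof}
Let $U_N$ be the map $e^0\mapsto e^N$. Since $|(L_ue,z)|\leq C\|e\|\|\nabla z\|$,
testing \eqref{disc} with $e^{n+1}$ gives, for large $N$,
\[
\max_{n\leq N}\|e^n\|^2+\nu\Delta t\sum_{n=1}^N\|\nabla e^n\|^2\leq C\|e^0\|^2.
\]
Let the initial values $e_N^0$ converge weakly to $e^0$. For $z\in\cV$ we have
$(e_N^{n+1}-e_N^n,z)=O(\Delta t)$. The Arzel\`a--Ascoli theorem and uniqueness for
\eqref{lin} show that $e_N^n\rightharpoonup U^K(t)e^0$ whenever $t_n\to t$.

The flow vanishes on some interval $[T-\sigma,T]$. There \eqref{disc} is the
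backward Euler method for an analytic semigroup, and it converges in operator norm
to the compact operator $S^K(\sigma)$ \cite{Th}. Thus $U_Ne_N^0\to U^K(T)e^0$
strongly. Since $U^K(T)$ is compact and the weakly convergent sequence was
arbitrary, $U_N\to U^K(T)$ in norm. The spectral radii therefore converge.
\end{proof}

Take a nonnegative $I_H$ in Corollary \ref{cor}, fix $\chi\in[\chi_0,\chi_1]$, and
let $N$ be large. The one-step argument of \cite{JLRY} applies to \eqref{disc}. In
the norm $(\|e\|^2+\nu\Delta t\|\nabla e\|^2)^{1/2}$, every nudged step is at least
as accurate as the non-nudged step from the same state. Nevertheless, all
solutions of \eqref{disc} decay exponentially without nudging, and some grow
exponentially with it.

\section{Conclusions}\label{sec7}

A nudging step changes the direction of the error as well as its size. The
results of \cite{CFL,JLRY} show that the size decreases. We have shown that a flow
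can amplify the change of direction enough to produce any long-time growth rate,
up to an arbitrarily small error, unless the gain is a multiple of the identity.
In the setting of Section \ref{sec2}, a theorem that sparse data lower the growth
rate of errors must therefore restrict the flow, as \cite{AOT} does, or let the
gain depend on it.

Our flows are designed for the given networks, and we make no claim that they are
typical. In most of the tests in \cite{JLRY} nudging is beneficial. It is an open
problem to find the smallest Reynolds number at which a given network can do
harm, and to decide whether steady forces suffice. The proof also leaves open
unbounded ranges of $\chi$, rotationally symmetric domains, and pointwise
observations, which are not bounded on $L^2$.

\end{document}
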